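# GAP CONTROL VARIATES AND THE EFFICIENCY BOUND FOR 1-DEPENDENT REGENERATIVE SIMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the 1-dependence of regenerative cycles is itself a source of control variates, and we determine how much variance they remove. For stationary cycles with finite fourth moments, we construct an estimator that combines these controls with any given parameterized family. We prove that its variance constant is the exact local asymptotic minimax risk over all estimators. The lower bound needs a density condition on the given family, which is automatic when the family is absent or has a finite-dimensional span.

## 1 INTRODUCTION

In this paper we ask how accurately a steady-state mean can be estimated from a 1-dependent regenerative simulation. We begin by recalling the answer for independent cycles.

Let $F_k$ and $\tau_k$ be the cost and length of cycle $k$, so that the steady-state mean is $\alpha=EF_0/E\tau_0$. If the cycles are i.i.d. and nothing else is known, then the ratio of sample means is asymptotically efficient (Koshevnik and Levit 1976). To do better one needs more information, such as a cycle quantity with known mean (Iglehart and Lewis 1979).

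Kim and Henderson (2007) work with cycles that are only 1-dependent, as happens when a general Harris chain is split. They are given zero-mean controls $H_k(\theta)$, and they search for the $\theta$ with the smallest variance constant. The dependence enters that constant through a lag-one covariance.

But 1-dependence is also information. Suppose that we choose the parameter for cycle $k+1$ by looking at cycle $k-1$. These cycles are independent, so the control still has mean 0. They need not be independent *given* cycle $k$, so the choice can create useful correlation with $F_k$. In fact $H$ is not needed at all. The product of a centered function of the cycles before $k$ and a centered function of the cycles after $k$ has mean 0, and the centering can be estimated at no first-order cost. We call such a product a *gap control*. It requires no one-step expectations and no knowledge of the model.

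We characterize when gap controls reduce variance, and we construct a two-phase estimator that attains the smallest variance available from them and the $H(\theta)$. Our main result is that, under the conditions stated in the abstract, no estimator can do better in the local minimax sense. In two examples the reduction is exactly 25% and 100%. The results are asymptotic, and we do not obtain a rate of approach to the bound.

The lower bound is the difficult part. It needs perturbations of the process that remain exactly stationary and 1-dependent, and these requirements form an infinite system of quadratic equations and inequalities. Exponential tilting generally violates the system, as does tilting blocks and randomizing their phase. We construct the perturbations with operator methods.

In related work, Greenwood and Wefelmeyer (1995) show that time averages are efficient for Markov chains with an unknown kernel. A recent preprint (arXiv:2612.30007) shows that the optimally weighted generalized method of moments gives the efficiency bound for strongly mixing stationary laws under moment restrictions. In our setting that is the variance of optimal linear control variates, which gap controls can strictly improve. Products of centered functions are the classical way to exploit an independent pair in i.i.d. sampling (Bickel et al. 1993), and the lagged instruments of Hansen (1985) are close in spirit. Calvin, Glynn, and Nakayama (1999) obtain reductions from another structure, multiple regeneration sequences. Our perturbations build on the algebraic and Hilbert-space descriptions of 1-dependent laws due to Aaronson et al. (1989) and de Valk (1993). We know of no earlier efficiency bound for the stationary 1-dependent model.

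Section 2 defines the variance constant and states the main theorem, and Section 3 constructs the estimator. Section 4 builds the perturbations, which Section 5 uses to prove the lower bound. Section 6 treats two examples and Section 7 concludes.

## 2 THE VARIANCE CONSTANT

Let $Y_k$, $k\in\mathbb Z$, be the record of cycle $k$, with values in a standard Borel space $\mathsf Y$. We observe $Y_1,\dots,Y_n$. We are given measurable functions $F$, $\tau\ge1$ and $H(\cdot\,;\theta)$ on $\mathsf Y$. Here $\theta$ ranges over a subset $\Theta$ of a Euclidean space, and $H$ is continuous in $\theta$. The choice $H\equiv0$ is allowed. Write $F_k=F(Y_k)$, and similarly for other functions of a cycle.

Let $\mathscr M$ be the set of laws $Q$ of $(Y_k)$ that satisfy the next two assumptions.

**Assumption A1** The sequence is stationary, and $(Y_k:k<0)$ is independent of $(Y_k:k>0)$.

**Assumption A2** $E_Q[F_0^4+\tau_0^4+\sup_\theta H_0(\theta)^4]<\infty$, and $E_QH_0(\theta)=0$ for all $\theta$.

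Put $\alpha(Q)=E_QF_0/E_Q\tau_0$. Fix $P\in\mathscr M$, with one-cycle marginal $\mu$, and let $\alpha=\alpha(P)$ and $Z=F-\alpha\tau$. Expectations without a subscript refer to $P$.

A *local function* is a square-integrable function of finitely many cycles. With $T$ denoting the shift, define
$$\langle g,g'\rangle=\sum_k\operatorname{Cov}(g,g'\circ T^k),\qquad v(g)=\langle g,g\rangle=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^n g\circ T^k .$$
The first sum has finitely many nonzero terms. If $g$ depends on $L$ consecutive cycles, then
$$v(g)\le (L+1)\operatorname{Var}g. \tag{1}$$
To see this, split the shifts into residue classes modulo $L+1$. Each class consists of independent terms, and the triangle inequality gives (1).

A *rectangle* is an event that restricts each of finitely many cycles to a measurable set, called a side. A *gap control* is
$$c=(a-Ea)(b-Eb),$$
where $a$ and $b$ are indicators of rectangles in $(Y_k:k<0)$ and $(Y_k:k>0)$, respectively. Let $\mathscr C$ be the linear span of the gap controls and the $H_0(\theta)$, and define
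$$v_*=\inf_{c\in\mathscr C}v(Z_0+c),\qquad \sigma_*^2=\frac{v_*}{(E\tau_0)^2}. \tag{2}$$
Our $n$ counts cycles. Multiplying $\sigma_*^2$ by $E\tau_0$ converts it to the scale of simulated time.

We first identify when gap controls help.

**Proposition 1.** *Let $g$ be a centered, square-integrable function of $Y_0$, such as $Z_0+H_0(\theta)$, and let*
$$\Delta=E[g\mid Y_k,k\ne0]-E[g\mid Y_k,k<0]-E[g\mid Y_k,k>0].$$
*Then $\langle g,c\rangle=E[\Delta c]$ for every gap control $c$. Some linear combination of gap controls strictly reduces $v(g)$ if and only if $P(\Delta\neq0)>0$.*

*Proof.* For $k<0$, the variable $(g\circ T^k)(a-Ea)$ is independent of $b-Eb$, so $g\circ T^k$ is uncorrelated with $c$. The case $k>0$ is symmetric. Hence $\langle g,c\rangle=E[gc]$. By A1, the $L^2$-closed span of the gap controls is the tensor product of the centered $L^2$ spaces of the past and the future. The projection of $g$ on this space is $\Delta$, and both claims follow. ∎

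A *neighborhood* of $P$ is specified by $\epsilon\in(0,1)$ and finitely many rectangles. It consists of those $Q\in\mathscr M$ for which

- the one-cycle marginal has a $\mu$-density between $1-\epsilon$ and $1+\epsilon$, and
- the probability of each listed rectangle is within $\epsilon$ of its $P$-probability.

The lower bound needs one more condition on $P$.

**Assumption A3** The bounded members of
$$\mathscr S=\{s\in L^2(\mu):\mu(s)=0,\ \mu(sH(\theta))=0\text{ for all }\theta\}$$
are dense in $\mathscr S$.

This holds whenever the $H(\theta)$ span a finite-dimensional space, because a dense subspace meets a closed subspace of finite codimension in a dense subset of it.

**Theorem 2.** *There are estimators $\hat\alpha_n=\hat\alpha_n(Y_1,\dots,Y_n)$, not depending on $P$, such that the following hold for every $P\in\mathscr M$.*

*(i) We have $\sqrt n(\hat\alpha_n-\alpha)\Rightarrow\sigma_*N(0,1)$ under $P$, and*
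$$\inf_{\mathcal N}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal N}\ nE_Q(\hat\alpha_n-\alpha(Q))^2\le\sigma_*^2,$$
*where $\mathcal N$ ranges over the neighborhoods of $P$.*

*(ii) If $P$ satisfies **A3**, then for every neighborhood $\mathcal N$ and all estimators $\tilde\alpha_n(Y_1,\dots,Y_n)$,*
$$\liminf_{n\to\infty}\ \sup_{Q\in\mathcal N}\ nE_Q(\tilde\alpha_n-\alpha(Q))^2\ge\sigma_*^2 .$$

**Remark 1.** Part (ii) can fail without A3. Take i.i.d. standard normal $Y_k$, with $F(y)=y$ and $\tau=1$. Let the controls be the Hermite polynomials of degree at least 2, scaled to satisfy A2. Then $v_*=1$, but every law in a neighborhood has marginal $\mu$, so the local minimax risk is 0.

## 3 SELECTION AND ESTIMATION

Fix a countable dense subset of $\Theta$ and a countable algebra that generates the Borel sets of $\mathsf Y$. A *recipe* specifies finitely many parameters $\theta_i$ from that subset, finitely many pairs $(a_i,b_i)$ as in the definition of a gap control with sides in that algebra, and rational coefficients $\beta_i,\beta_i'$. Enumerate the recipes by $j=1,2,\dots$. Recipe $j$ gives the estimator
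$$\alpha_{n,j}=\frac{\bar F+\sum_i\beta_i\bar H(\theta_i)+\sum_i\beta_i'\,(\overline{a_ib_i}-\bar a_i\bar b_i)}{\bar\tau}. \tag{3}$$
A bar denotes the average over those shifts for which all cycles used by the recipe lie in the run. The corresponding local function under $Q$ is
$$g_j=F_0-\alpha(Q)\tau_0+\sum_i\beta_iH_0(\theta_i)+\sum_i\beta_i'(a_i-E_Qa_i)(b_i-E_Qb_i).$$
Let $v_j(Q)$ be its variance constant under $Q$. By (1) and approximation in $L^2$, we have $\inf_jv_j(P)=v_*$.

The quantity $v_j(Q)$ is a polynomial in $\alpha(Q)$ and finitely many moments
$$E_Q[g(Y_i)g'(Y_k)a], \tag{4}$$
where $g,g'$ are among $1,F,\tau,H(\theta_1),H(\theta_2),\dots$, and $a$ is a rectangle indicator. Replacing these moments, including those in $\alpha(Q)$, by sample averages gives an estimate $\hat v_j$.

We use two phases, as Kim and Henderson (2007) do. From the first $\lfloor\sqrt n\rfloor$ cycles, choose the smallest minimizer $\hat\jmath$ of $\hat v_j$ over $j\le J$. Skip one cycle, and apply (3) with recipe $\hat\jmath$ to the rest. Call the result $\hat\alpha_n^J$, and set it to 0 if the run is too short for these steps. The phases are independent by A1.

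*Proof of Theorem 2(i).* Let $\mathscr M_J$ be the set of laws in $\mathscr M$ for which the moment in A2 is at most $J$. Fix $J$. All estimates in the next two paragraphs are uniform over $j\le J$ and $Q\in\mathscr M_J$.

Splitting into residue classes shows that $\bar g_j$, $\bar\tau-E_Q\tau_0$, $\bar a_i-E_Qa_i$ and $\bar b_i-E_Qb_i$ are $O(n^{-1/2})$ in $L^4(Q)$. Also,
$$\alpha_{n,j}-\alpha(Q)=\frac{\bar g_j-\sum_i\beta_i'(\bar a_i-E_Qa_i)(\bar b_i-E_Qb_i)}{\bar\tau}.$$
Since $\tau\ge1$, this differs from $\bar g_j/E_Q\tau_0$ by $O(1/n)$ in $L^2(Q)$. Therefore the second moment of $\sqrt n(\alpha_{n,j}-\alpha(Q))$ converges to $v_j(Q)/(E_Q\tau_0)^2$. Its law approaches the centered normal law with that variance, in the bounded-Lipschitz metric. For uniformity in the last claim, take any sequence $Q_n$ along which $v_j(Q_n)$ converges. Apply the central limit theorem for finitely dependent triangular arrays with bounded fourth moments (Berk 1973), or Chebyshev's inequality if the limit is 0.

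The variables in (4) have bounded variances, so $\hat v_j-v_j(Q)\to0$ in probability. The $v_j(Q)$ are bounded, and hence $E_Qv_{\hat\jmath}(Q)-\min_{j\le J}v_j(Q)\to0$. Conditioning on the first phase shows that both limit statements above hold for $\hat\alpha_n^J$, with variance $\min_{j\le J}v_j(Q)/(E_Q\tau_0)^2$.

Now choose $J_n\to\infty$ so slowly that both errors, maximized over $\mathscr M_{J_n}$, still tend to 0. This choice does not involve $P$. Put $\hat\alpha_n=\hat\alpha_n^{J_n}$. The central limit theorem follows from $\inf_jv_j(P)=v_*$. Each neighborhood lies in some $\mathscr M_J$, so for every $j$,
$$\limsup_n\sup_{Q\in\mathcal N}nE_Q(\hat\alpha_n-\alpha(Q))^2\le\sup_{Q\in\mathcal N}\frac{v_j(Q)}{(E_Q\tau_0)^2}.$$

It remains to check that the moments (4) are continuous at $P$. Marginals in a neighborhood are bounded by $2\mu$. By the Cauchy–Schwarz inequality, we can thus replace $g$ and $g'$ by simple functions with uniformly small error. What remains is a finite combination of rectangle probabilities. Shrinking $\mathcal N$ and then taking the infimum over $j$ completes the proof. ∎

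## 4 A SOURCE OF PERTURBATIONS

In this section the process takes values in a finite alphabet. We write $y$ for letters, $u,w$ for words, $|w|$ for length and $\emptyset$ for the empty word.

The word probabilities of stationary 1-dependent processes are exactly the functions $p\ge0$ with $p(\emptyset)=1$ and
$$\sum_yp(uyw)=p(u)p(w)\quad\text{for all }u,w. \tag{5}$$
Indeed, taking $u$ or $w$ empty gives consistency and stationarity, and the other cases give 1-dependence. We call such a $p$ a *law*. A *direction* at $p$ is a real function $\dot p$ with $\dot p(\emptyset)=0$ and
$$\sum_y\dot p(uyw)=\dot p(u)p(w)+p(u)\dot p(w)\quad\text{for all }u,w. \tag{6}$$

Fix $\eta\in(0,1)$ and a strictly positive probability $\pi$ on the alphabet. Let $\Gamma$ be the linear map that independently replaces each letter, with probability $\eta$, by a draw from $\pi$:
$$(\Gamma x)(y_1\cdots y_L)=\sum_{y_1',\dots,y_L'}x(y_1'\cdots y_L')\prod_i\big[(1-\eta)1\{y_i=y_i'\}+\eta\pi(y_i)\big].$$
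This map is injective. It sends laws to laws, and directions at $p^0$ to directions at $\Gamma p^0$.

Suppose that $p=\Gamma p^0$ for a law $p^0$, and put $\gamma=\eta\min_y\pi(y)$. Then $\gamma p(u)p(w)\le p(uyw)\le p(u)p(w)$. Combining this with its special case $w=\emptyset$ shows that $p>0$ and
$$\gamma p(u)p(w)\le p(uw)\le\gamma^{-1}p(u)p(w). \tag{7}$$
For a scalar or matrix function $x$ on words, put
$$\|x\|_L^2=\sum_{|w|=L}\frac{|x(w)|^2}{p(w)},$$
using the Frobenius norm for matrices. For a direction, this is the Fisher information in $L$ observations.

**Theorem 3.** *Let $p=\Gamma p^0$ for a law $p^0$. Let $\dot p$ be a direction at $p$ with $\|\dot p\|_L^2=O(L)$, and let $\lambda>1$. There is a constant $C$ with the following property. For every $N\ge1$ there are $t_0>0$ and strictly positive laws $p_t$, $|t|\le t_0$, such that $p_0=p$, each $p_t(w)$ is a polynomial in $t$, and*

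*(a) $p_t(y)=p(y)+t\dot p(y)$ for letters $y$, and $p_0'(w)=\dot p(w)$ for $|w|\le N$;*

*(b) $\|p_0'\|_L\le C\lambda^L$ for all $L$;*

*(c) $|p_t'(w)|\le |w|\,p_t(w)/t_0$ for all $w$.*

Primes denote derivatives in $t$. The essential point is that $C$ does not depend on $N$, while $\lambda$ may be arbitrarily close to 1.

We need an algebraic fact. A *series* is a function from words to an algebra with identity $I$. Series are multiplied by
$$(xx')(w)=\sum_{w=uu'}x(u)x'(u').$$
The unit series $\mathbf 1$ equals $I$ at $\emptyset$ and 0 elsewhere, and every series with $x(\emptyset)=I$ is invertible. Put $Dx(u,w)=\sum_yx(uyw)$.

**Lemma 4.** *Let $x(\emptyset)=I$, and let $\Omega$ be an element of the algebra. Then $Dx(u,w)=x(u)\,\Omega\,x(w)$ for all $u,w$ if and only if $D(x^{-1})(u,w)=-\Omega\,1\{u=w=\emptyset\}$ for all $u,w$.*

*Proof.* In a factorization of $uyw$, the letter $y$ lies in one of the two factors. Hence $D(xx')=(Dx)x'+x(Dx')$, where multiplication on the left acts on $u$ and multiplication on the right acts on $w$. Since $D\mathbf 1=0$, we get $Dx=-x\,D(x^{-1})\,x$. The claim follows because both multiplications are invertible. ∎

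Inversion therefore turns (5) into a linear condition. The coefficients of $\mathbf 1-p^{-1}$ are Boolean cumulants (Speicher and Woroudi 1997). They may grow at an exponential rate larger than $\lambda$, so truncating their derivatives need not give (b). We instead embed $p$ in a matrix series whose inverse grows slowly.

*Proof of Theorem 3.*

**Step 1: a representation.** Choose $\rho\in(1/\lambda,1)$ and an integer $M$ with $2\gamma^{-2}\rho^{-M}\le\lambda^M$. Consider the Hilbert space of real functions on words with
$$\|x\|^2=\sum_u\rho^{|u|}x(u)^2/p(u)<\infty .$$
Define $(K_wx)(u)=x(uw)$, so that $K_{uw}=K_uK_w$. By (7),
$$\sum_{|w|=L}\frac{\|K_wx\|^2}{p(w)}\le\gamma^{-1}\rho^{-L}\|x\|^2 . \tag{8}$$
Let $r$ be the vector $p$, and let $l$ be the functional $l(x)=x(\emptyset)$. Restrict all operators to the closed span $V$ of the vectors $K_wr$. Then
$$p(w)=lK_wr,\qquad l(r)=1,\qquad \sum_yK_y=rl .$$
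Here $rl$ is the operator $x\mapsto l(x)r$. The last identity holds on each $K_wr$ by (5), and hence on $V$.

Call finite combinations of the vectors $K_wr$, or of the functionals $lK_u$, *elementary*. Elementary vectors are dense in $V$. Elementary functionals separate points, so they are dense in its dual.

**Step 2: an almost commuting operator of finite rank.** We use the argument for quasicentral approximate units (Arveson 1977). Take finite-rank orthogonal projections $\Pi_k$ increasing to $I$, with $\Pi_kr=r$ and $l\Pi_k=l$. The commutators $[\Pi_k,K_y]$ have finite rank, are uniformly bounded, and tend strongly to 0. They therefore tend weakly to 0 in the space of compact operators, whose dual is the trace class.

By Mazur's lemma, some convex combination $R_0$ of the $\Pi_k$ makes all the norms $\|[R_0,K_y]\|$ as small as we wish. It satisfies $\|I-R_0\|\le1$ and
$$R_0=rl+(I-rl)R_0(I-rl).$$
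On the right side, approximate $R_0$ in norm by a finite sum of products of elementary vectors and functionals. For any $\delta>0$, this produces
$$R=\sum_{i=1}^dr_il_i,\qquad \|I-R\|\le1+\delta,\qquad \|[R,K_y]\|\le\delta .$$
The $r_i$ and $l_i$ are elementary, $r_1=r$, $l_1=l$, and $l(r_i)=l_i(r)=0$ for $i\ge2$.

Put $\tilde K_y=(I-R)K_y$, and extend this multiplicatively to words. For $|w|=M$, the operator $\tilde K_w$ differs from $(I-R)^MK_w$ by $O(\delta)$ in norm. By (8), we can fix $\delta$ so that
$$\sum_{|w|=M}\frac{\|\tilde K_wx\|^2}{p(w)}\le2\gamma^{-1}\rho^{-M}\|x\|^2 .$$
Now split a longer word into blocks of length $M$ and a shorter remainder. By (7), each split costs a factor of at most $\gamma^{-1}$. Our choice of $M$ then gives
$$\sum_{|w|=L}\frac{\|\tilde K_wx\|^2}{p(w)}\le C_1\lambda^L\|x\|^2\quad\text{for all }L. \tag{9}$$

**Step 3: the matrix series.** Let $A:V\to\mathbb R^d$ have rows $l_i$, and let $B:\mathbb R^d\to V$ have columns $r_j$, so that $BA=R$. Define $G(\emptyset)=I$, and $G(w)=AK_wB$ for $w\ne\emptyset$. Expanding $G^{-1}=\sum_{k\ge0}(\mathbf 1-G)^k$ over the ways of cutting a word gives
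$$G^{-1}(yw)=-AK_y\tilde K_wB .$$
Thus $\|G^{-1}\|_L=O(\lambda^{L/2})$, by (7) and (9).

Extend functions on words linearly to formal combinations of words. Since $l_i$ and $r_j$ are elementary, they are represented by finite combinations $\mathbf u_i$ and $\mathbf w_j$. We take $\mathbf u_1=\mathbf w_1=\emptyset$. Then $G_{ij}(w)=p(\mathbf u_iw\mathbf w_j)$ for $w\ne\emptyset$, and $p(\mathbf u_i)=p(\mathbf w_i)=0$ for $i\ge2$. Set
$$p^{[t]}=p+t\dot p,\qquad \mathbf u_i^t=\mathbf u_i-t\dot p(\mathbf u_i)\emptyset,\qquad \mathbf w_j^t=\mathbf w_j-t\dot p(\mathbf w_j)\emptyset .$$
Define $G^{[t]}(\emptyset)=I$, and $G^{[t]}_{ij}(w)=p^{[t]}(\mathbf u_i^tw\mathbf w_j^t)$ for $w\ne\emptyset$. Because of the recentering, the latter formula also holds at $w=\emptyset$ when $i=1$ or $j=1$. Hence (5) and (6) give
$$DG^{[t]}(u,w)=G^{[t]}(u)\,e_1e_1^{\mathsf T}\,G^{[t]}(w)\pmod{t^2},$$
where $e_1$ is the first coordinate vector.

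Let $\dot G$ be the coefficient of $t$ in $G^{[t]}$, so that $\dot G_{11}=\dot p$. Put $\kappa=G^{-1}\dot GG^{-1}$. Then $(G^{[t]})^{-1}=G^{-1}-t\kappa$ modulo $t^2$. Lemma 4, applied to matrix polynomials modulo $t^2$, yields
$$D\kappa=0,\qquad\kappa(\emptyset)=0 .$$

For $w\ne\emptyset$, the entries of $G(w)$ are fixed finite combinations of terms $p(uwu')$. Those of $\dot G(w)$ also involve terms $\dot p(uwu')$. Since $p(uwu')\le p(w)$, we obtain $\|G\|_L=O(1)$ and $\|\dot G\|_L=O(L^{1/2})$. Moreover, (7) implies
$$\|xx'\|_L\le\gamma^{-1/2}\sum_{k=0}^L\|x\|_k\|x'\|_{L-k}. \tag{10}$$
Therefore $\|\kappa\|_L\le C_2(L+1)^{5/2}\lambda^{L/2}$. Nothing so far depends on $N$.

**Step 4: the curve.** Let $\kappa_N$ equal $\kappa$ on words of length at most $N$, and 0 elsewhere. Then $D\kappa_N=0$, since each value of $D\kappa$ involves words of a single length. Let $K$ be the series that equals $K_y$ on each letter $y$ and 0 on other words. Define
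$$\mathcal G_t=(\mathbf 1-K-tB\kappa_NA)^{-1},\qquad p_t=l\,\mathcal G_t\,r .$$
Each $p_t(w)$ is a polynomial in $t$, with $p_0=p$ and $p_t(\emptyset)=1$. Lemma 4 with $\Omega=rl$ shows that $p_t$ satisfies (5) exactly.

The series $l\mathcal G_0B$ and $A\mathcal G_0r$ are the first row and first column of $G$, including at $\emptyset$. Hence
$$p_0'=(G\kappa_NG)_{11}.$$
For $|w|\le N$ this equals $(G\kappa G)_{11}=\dot p$. On letters, $p_t$ is affine in $t$. This proves (a). By (10),
$$\|p_0'\|_L\le C_3(L+1)^{9/2}\lambda^{L/2}\le C\lambda^L,$$
with constants that do not depend on $N$. This proves (b).

**Step 5: positivity.** Put $K_y^\circ=K_y-\eta\pi(y)rl$, extended multiplicatively. The operators $K_y^\circ/(1-\eta)$ sum to $rl$. It follows that $\Gamma$ maps the function $u\mapsto(1-\eta)^{-|u|}lK_u^\circ r$ to $p$. Since $\Gamma$ is injective,
$$lK_u^\circ r=(1-\eta)^{|u|}p^0(u)\ge0 .$$

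Write $x\succeq0$ if $lK_u^\circ x\ge0$ for all $u$. Then $r\succeq0$, and each $K_y^\circ$ preserves this cone. For $x\succeq0$ we therefore have
$$l(x)\ge0,\qquad K_yx\succeq\gamma\,l(x)\,r. \tag{11}$$
For $k\ge1$ we have $\sum_{|u|=k}K_u=rl$. Consequently $0\preceq K_ur\preceq r$, and $0\le lK_ux\le l(x)$ for $x\succeq0$. Since $A$ and $B$ are built from elementary functionals and vectors, there is a constant $c_N$ such that
$$-c_N\,l(x)\,r\preceq B\kappa_N(u)Ax\preceq c_N\,l(x)\,r\quad\text{for all }u\text{ and all }x\succeq0. \tag{12}$$

Choose $t_0>0$ with $2t_0c_NN(2/\gamma)^N\le\gamma/2$. Fix a word $w=y_L\cdots y_1$ and numbers $t_1,\dots,t_L\in[-2t_0,2t_0]$. Set $x_0=r$ and
$$x_k=K_{y_k}x_{k-1}+t_k\sum_{i=1}^{\min(k,N)}B\,\kappa(y_k\cdots y_{k-i+1})\,A\,x_{k-i}.$$
If all the $t_k$ equal $t$, then $l(x_L)=p_t(w)$.

We claim that $x_k\succeq(\gamma/2)\,l(x_{k-1})\,r$ for every $k\geq1$. The induction is like that in the Lovász local lemma. If the claim holds at earlier indices, then the earlier vectors lie in the cone and $l(x_{k-i})\le(2/\gamma)^{i-1}l(x_{k-1})$. The claim at $k$ now follows from (11), (12) and the choice of $t_0$. Thus $l(x_L)>0$ throughout the cube $[-2t_0,2t_0]^L$, and $p_t$ is a strictly positive law.

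Finally, $l(x_L)$ is affine in each of $t_1,\dots,t_L$ separately. A positive affine function on $[-2t_0,2t_0]$ has logarithmic derivative of absolute value at most $1/t_0$ on $[-t_0,t_0]$. Summing over the $L$ variables proves (c). ∎

## 5 THE LOWER BOUND

We use the van Trees inequality (Gill and Levit 1995). Consider positive densities that are smooth in $t$, with bounded scores and Fisher information $\mathcal I_n(t)$. Let $\nu$ be a $\mathscr C^1$ probability density on a compact interval, vanishing at the endpoints, with $\int(\nu')^2/\nu<\infty$. For every $\mathscr C^1$ function $\alpha(t)$ and every estimator $\tilde\alpha$,
$$\int E_t(\tilde\alpha-\alpha(t))^2\nu(t)\,dt\ \ge\ \frac{(\int\alpha'\nu)^2}{\int\mathcal I_n\nu+\int(\nu')^2/\nu}. \tag{13}$$

*Proof of Theorem 2(ii).* We may assume that $v_*>0$.

**Step 1: a least favorable direction.** Take the local functions modulo those with $v(g)=0$, and complete them under $\langle\cdot,\cdot\rangle$. Let $\psi$ be the projection of $Z_0$ on the orthogonal complement of $\mathscr C$, and put $\dot P(g)=\langle\psi,g\rangle$. Then
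$$\langle\psi,\psi\rangle=\dot P(Z_0)=v_* .$$
The functional $\dot P$ is shift invariant, and it vanishes on constants and on $\mathscr C$. For a gap control this last property reads
$$\dot P(ab)=\dot P(a)\,Eb+Ea\,\dot P(b). \tag{14}$$
By (1) and the Riesz theorem, there are centered functions $\phi_L(Y_1,\dots,Y_L)$ such that
$$\dot P(g)=E[\phi_Lg]\ \text{ for }g=g(Y_1,\dots,Y_L),\qquad E\phi_L^2\le(L+1)v_* . \tag{15}$$
In particular, $\phi=\phi_1$ belongs to $\mathscr S$, and $\mu(\phi Z)=v_*$.

**Step 2: a finite alphabet.** Fix $\mathcal N$, and let $\ell$ be the largest number of sides in its rectangles. Take $\eta\in(0,1)$ with $2\eta\ell<\epsilon$. By A3, there is a bounded $s\in\mathscr S$ with $\|s-\phi\|_{L^2(\mu)}\le\eta$.

Partition $\mathsf Y$ into finitely many cells of positive $\mu$-measure. Choose the partition so that each side of those rectangles is a union of cells up to a null set, and so that the conditional expectation $\bar\phi$ of $\phi$ given the cell satisfies $\|\bar\phi-\phi\|_{L^2(\mu)}\le\eta$.

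Use the cells as letters, and let $1_w$ indicate that $Y_1,\dots,Y_{|w|}$ spell $w$. Then $p^0(w)=E1_w$ is a law. By (14), $\dot p^0(w)=\dot P(1_w)$ is a direction at $p^0$. Apply $\Gamma$, with this $\eta$ and $\pi(y)=\mu(y)$, to obtain $p$ and $\dot p$.

For $|w|=L$, the ratio $\dot p(w)/p(w)$ is the conditional mean of $\phi_L$ given that the word after random replacement is $w$. Jensen's inequality and (15) give
$$\|\dot p\|_L^2\le(L+1)v_* .$$
Also $p(y)=\mu(y)$ and $\dot p(y)=(1-\eta)\int_y\phi\,d\mu$.

Choose $\lambda>1$ with $(1-\eta)\lambda^2<1$, and let $C$ be the constant in Theorem 3. Choose $N$ such that
$$C^2\sum_{L>N}\big((1-\eta)\lambda^2\big)^L\le\eta, \tag{16}$$
and let $p_t$ be the resulting laws.

**Step 3: the alternatives.** The function $\xi=(1-\eta)^2(s-\bar\phi)/\eta$ is bounded and centered. For small $|t|$, define $Q_t$ as follows. Draw letters $(W_k)$ from $p_t$, and independently mark each index with probability $\eta$. Given the letters and marks, draw the $Y_k$ independently, using $\mu(\cdot\mid W_k)$ at unmarked indices and $(1+t\xi)\mu$ at marked indices.

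The law $Q_t$ satisfies A1. Its one-cycle marginal has $\mu$-density
$$(1-\eta)\big(1+t(1-\eta)\bar\phi\big)+\eta(1+t\xi)=1+t(1-\eta)^2s .$$
Hence A2 holds, and
$$\frac{d}{dt}\alpha(Q_t)\Big|_{t=0}=\frac{(1-\eta)^2\mu(sZ)}{E\tau_0}. \tag{17}$$
The cell sequences under $Q_0$ and $P$ can be coupled to disagree at any given index with probability at most $2\eta$. Since $2\eta\ell<\epsilon$, continuity in $t$ gives $Q_t\in\mathcal N$ for small $|t|$.

**Step 4: the information.** Reveal the marks to the estimator, which can only lower the minimax risk. Given the marks, the maximal unmarked stretches in $\{1,\dots,n\}$ spell independent words with probabilities $p_t$, because $p_t$ is 1-dependent. Positions within their cells carry no information about $t$.

The expected number of stretches of length $L$ is at most $n\eta^2(1-\eta)^L+2(1-\eta)^L$. Each has information
$$i_L(t)=\sum_{|w|=L}\frac{p_t'(w)^2}{p_t(w)}\le \frac{L^2}{t_0^2},$$
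by Theorem 3(c). Thus $\mathcal I_n(t)\le n\mathcal I(t)+O(1)$, uniformly for small $|t|$, where
$$\mathcal I(t)=\sum_{L\ge1}\eta^2(1-\eta)^Li_L(t)+\eta\int\frac{\xi^2}{1+t\xi}\,d\mu .$$
The function $\mathcal I$ is continuous by dominated convergence.

At $t=0$, the terms with $L\le N$ contribute at most
$$v_*\sum_{L\ge0}\eta^2(1-\eta)^L(L+1)=v_* .$$
The terms with $L>N$ contribute at most $\eta$, by Theorem 3(b) and (16). The integral term is at most $4\eta$, since $\|s-\bar\phi\|_{L^2(\mu)}\le2\eta$. Therefore $\mathcal I(0)\le v_*+5\eta$.

Apply (13), multiply by $n$, let $n\to\infty$, and then shrink the support of $\nu$ to 0. With (17) this gives
$$\liminf_n\sup_{Q\in\mathcal N}nE_Q(\tilde\alpha_n-\alpha(Q))^2\ge\frac{(1-\eta)^4\mu(sZ)^2}{(E\tau_0)^2(v_*+5\eta)} .$$
Finally, $|\mu(sZ)-v_*|\le\eta\|Z\|_{L^2(\mu)}$. Letting $\eta\to0$ completes the proof. ∎

## 6 TWO EXAMPLES

In both examples $H\equiv0$, so the whole reduction comes from 1-dependence.

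**Counting switches.** Let the $U_k$ be i.i.d. bits, and let $q=P(U_0=0)P(U_0=1)$. We observe only $Y_k=1\{U_k=0,U_{k+1}=1\}$, with $F_k=Y_k$ and $\tau_k=1$. For fair bits, $q=1/4$, and this is the binary carries process of Borodin, Diaconis, and Fulman (2010). We show that in this case
$$v(Z_0)=q-3q^2=\frac4{64},\qquad v_*=\frac3{64}.$$

Let $p$ be the law at $q=1/4$, and let $\partial p$ be its derivative in $q$ there. The ones form a renewal process. Their spacing has generating function $qz^2/(1-z+qz^2)$, so it equals $k\ge2$ with probability
$$q\,2^{2-k}\sum_{j\ge0}\binom{k-1}{2j+1}(1-4q)^j .$$
At $q=1/4$ the score of a spacing is $4-\frac23(k-2)(k-3)$, and the $j$th factorial moment of $k-2$ is $(j+1)!$. The score therefore has mean 0 and variance $256/3$, and the mean spacing is 4.

The score of a word is the sum of its spacing scores and of end terms. The end terms are bounded in $L^2$, since they grow polynomially in lengths that have geometric tails. Wald's second identity gives $\|\partial p\|_L^2/L\to64/3$.

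By induction on the number of zeros in a word, (6) determines a direction from its values on $1,11,111,\dots$. The direction $w\mapsto\dot P(1_w)$ from Section 5 equals $v_*$ on the first of these words. It vanishes on the others, which have probability 0. It is therefore $v_*\partial p$. Now (15) gives $v_*^2\|\partial p\|_L^2\le(L+1)v_*$, so $v_*\le3/64$.

Conversely, $\partial p$ defines a shift-invariant functional that vanishes on constants and gap controls and equals 1 on $Z_0$. For $c\in\mathscr C$, apply it to the sum of those shifts of $Z_0+c$ that depend only on $Y_1,\dots,Y_L$. The Cauchy–Schwarz inequality gives
$$(L-O(1))^2\le\|\partial p\|_L^2\,\big(Lv(Z_0+c)+O(1)\big).$$
Hence $v_*\ge3/64$.

**Split chains.** Let $Y_k=(U_k,S_k,U_{k+1})$, where the $U_k$ are i.i.d. Suppose that the $S_k$ are conditionally independent given $(U_k)$, each drawn from a fixed kernel evaluated at $(U_k,U_{k+1})$. Write the Hoeffding decomposition
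$$E[Z_0\mid U_0,U_1]=z_1(U_0)+z_2(U_1)+z_{12}(U_0,U_1).$$

Since $U_0$ is part of $Y_{-1}$ and $U_1$ is part of $Y_1$, the term $z_{12}$ lies in the closed span of the gap controls. By Proposition 1, $Z_0-z_{12}$ is orthogonal to all gap controls. Distinct shifts of $z_{12}$ are uncorrelated, so
$$v_*=v(Z_0)-Ez_{12}(U_0,U_1)^2. \tag{18}$$
For example, with fair signs $U_k$, $F_k=U_kU_{k+1}$ and $\tau_k=1$, the variance constant falls from 1 to 0.

A Harris chain split with an $m$-step minorization has this structure; see Henderson and Glynn (2001) for the splitting construction. Take $U_k$ to be the path from a regeneration through the next successful coin flip, and $S_k$ to be the $m-1$ states between that flip and the next regeneration. For a cost function $f$, the term $z_{12}$ is then the doubly centered version of
$$E\Big[\sum_{i=1}^{m-1}f(X_i)\,\Big|\,X_0=x,\ X_m=x'\Big],$$
where $x$ ends $U_0$ and $x'$ begins $U_1$. It vanishes when $m=1$. Under A2, Theorem 2(i) attains (18). These records overlap, and the class $\mathscr M$ in Theorem 2(ii) also contains laws under which the overlapping parts disagree.

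## 7 CONCLUSIONS

For stationary 1-dependent cycles with finite fourth moments, the usual regenerative estimator is inefficient whenever the two sides of a cycle interact in predicting its centered cost. Gap controls remove this inefficiency. Together with the given controls they attain the constant (2), and under A3 that constant is the local asymptotic minimax risk.

Our estimator enlarges its list of recipes slowly, and good finite-sample rules for choosing them remain to be developed. It would also be useful to extend Theorem 3 to longer dependence ranges, where the sum of the operators $K_y$ need not have rank one.
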